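# Leveraging Analytic Continuation for Asymptotically Exact Generalization Bounds with Arbitrary Complexity Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a hypothesis is drawn from a Gibbs distribution whose inverse temperature is proportional to the sample size $m$, known computable bounds can miss its generalization gap by a constant. We determine when this constant can be removed. For the usual Gibbs distribution, no method can remove it in general. If the examples receive random weights in $[1-\varepsilon,1]$, for any $\varepsilon>0$, a fixed linear combination of the training losses of one draw converges to the true risk of that draw. This holds for every data distribution, every hypothesis set, and every complexity measure of bounded sensitivity. It needs no held-out example, second draw or partition function. The error is $m^{-\gamma/2+o(1)}$, where $\gamma$ is an explicit harmonic measure, and no estimator has a better exponent. For stochastic gradient Langevin dynamics, the randomness of the mini-batches can replace the weights, so the algorithm need not be modified.

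## 1 INTRODUCTION

A generalization bound controls the gap between the true and empirical risks by a complexity measure. Ideally, this measure can be computed from the training run and is close to the gap, rather than merely larger. Both experiments (Jiang et al., 2020) and impossibility theorems (Gastpar et al., 2024a) show how difficult this is for overparameterized models.

Viallard et al. (2024) proposed to let the user choose the measure. Given a function $\mu(h,S)$, they draw one hypothesis with density proportional to $e^{-\mu(h,S)}$ and bound its gap. Their aim is a bound that is tight without spending part of the sample on a prior. Their experiments use stochastic gradient Langevin dynamics (SGLD), mostly at inverse temperature $\alpha=m$. At this temperature, each example changes the log-density by a constant, and the gap can be of constant order. The available distribution-free bounds, including recent ones (Harel et al., 2025; Maurer et al., 2026), are not guaranteed to be close to it.

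In this paper, we determine when the gap of such a draw can be computed. We give each example a random weight. The posterior depends analytically on that weight, and an example of weight zero is a test example. The true risk can therefore be found by extrapolating the training losses to weight zero, even if every weight is close to one. We obtain three results.

1. **A two-sided bound for Gibbs distributions** (Theorem 5). It covers every complexity measure of bounded sensitivity and uses only the training losses of one draw. It tolerates a sampler whose KL divergence from the target is $o(m)$.
2. **A two-sided bound for SGLD** (Theorem 6). It uses the number of mini-batches in which each example appeared and assumes nothing about mixing.
3. **A matching lower bound for Gibbs distributions** (Theorem 7 and Corollary 8). For a fixed law of the weights, the gap can be computed consistently if and only if the support of that law is infinite or contains zero. For uniform weights on an interval, we find the exact minimax exponent.

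**Paper's Organization.** Section 2 fixes the setting. Section 3 presents the bounds, and Section 4 establishes their optimality. The proofs and the comparison with earlier work are in the appendix.

## 2 PRELIMINARIES

### 2.1 Notations and Setting

The sample $S=(z_1,\dots,z_m)$ is drawn i.i.d. from an unknown distribution $\mathcal D$ on $\mathcal Z$. The hypothesis set $\mathcal H$ carries a reference measure. Given a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$, the true and empirical risks are
$$R_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z),\qquad R_S(h)=\frac1m\sum_{i=1}^m\ell(h,z_i).$$
We write $S_I$ for the subsample indexed by $I$. A subscript $-i$ deletes coordinate $i$. All spaces are standard Borel and all functions are measurable. The positive constants $c,C$ may change from line to line. They are absolute unless a subscript or the text indicates otherwise.

### 2.2 Gibbs Distributions with Complexity Measures

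A parametric function $\mu$ defines the Gibbs distribution $\rho_S(h)\propto e^{-\mu(h,S)}$. Our starting point is the following bound, where $\operatorname{kl}$ is the binary relative entropy.

**Theorem 1** (Viallard et al., 2024, Corollary 4). *Let $\mathcal H$ be bounded. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, $h\sim\rho_S$, and $h'$ uniform on $\mathcal H$,*
$$\operatorname{kl}\big[R_S(h)\,\|\,R_{\mathcal D}(h)\big]\le\frac1m\Big[\mu(h',S)-\mu(h,S)+\ln\frac{8\sqrt m}{\delta^2}\Big].$$

For $\mu=mR_S$, the right-hand side is typically of constant order, whatever the gap. We work at this scale, which we formalize as follows.

**Definition 2.** Let $\mu$ be defined on samples of size at most $m$, with $0<\int e^{-\mu(h,\emptyset)}dh<\infty$. It has *sensitivity $\beta>0$* if the range of $h\mapsto\mu(h,S)-\mu(h,S_{-i})$ lies in an interval of length $\beta$, for every such sample $S$ and every index $i$.

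The main example is
$$\mu(h,S)=\omega(h)+\beta\sum_{i}\ell'(h,z_i),\qquad \ell'\in[0,1],\tag{1}$$
which has inverse temperature $\alpha=\beta m$. Here $\omega$ can be any norm or any previously learned complexity measure, and $\ell'$ can be a surrogate loss. Definition 2 also allows measures that depend on the sample non-additively.

## 3 RECOVERING THE GAP FROM THE TRAINING LOSSES

Sections 3.1 and 3.2 introduce the estimator and explain why it works. Section 3.3 states the bounds.

### 3.1 The Framework

Let $w_1,\dots,w_m$ be i.i.d. with a known law $\lambda$, independently of $S$. The learner draws $h\sim\rho_{S,w}$. For a real function $\kappa$, we estimate its risk by
$$\widehat R_\kappa=\frac1m\sum_{i=1}^m\kappa(w_i)\,\ell(h,z_i).\tag{2}$$
The corresponding prediction of the gap is $\widehat R_\kappa-R_S(h)$.

We choose $\kappa$ so that multiplying by $\kappa(w_i)$ has almost the same effect as deleting example $i$. Let $\mathcal G_i$ be the $\sigma$-field generated by $(h,S,w_{-i})$.

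**Definition 3.** A *deletion density* is a $\mathcal G_i$-measurable variable $\Lambda_i\ge0$ of mean one with the following property. Under the probability measure with density $\Lambda_i$, the example $z_i$ has law $\mathcal D$ and is independent of $(h,S_{-i},w_{-i})$. The *defect* of $\kappa$ is
$$\Delta_i=\mathbb E[\kappa(w_i)\mid\mathcal G_i]-\Lambda_i .$$

Deletion densities are used only in the analysis and are never computed.

### 3.2 Gibbs Distribution and Analytic Continuation

For $w\in[0,1]^m$, let $I$ contain each index $i$ independently with probability $w_i$. We define
$$\mu_w(h,S)=\mathbb E_I\,\mu(h,S_I),\qquad \rho_{S,w}(h)\propto e^{-\mu_w(h,S)}.\tag{3}$$
This is the multilinear extension of $\mu$ (Owen, 1972). For (1), it is simply $\omega(h)+\beta\sum_iw_i\ell'(h,z_i)$.

The point mass $\lambda=\delta_1$ gives the usual Gibbs distribution. If all weights lie in $[1-\varepsilon,1]$, then $|\ln(\rho_{S,w}/\rho_S)|\le\beta\varepsilon m$. Hence the disintegrated KL divergence to any prior, divided by $m$, changes by at most $\beta\varepsilon$.

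As a function of $t=\beta w_i$, the partition function has no complex zero with $|\operatorname{Im}t|<\pi$. The density is therefore analytic on that strip. The following modulus measures the cost of extrapolating to zero. Call $f$ *$\tau$-bounded* if it is analytic with $|f|\le1$ on $\{|\operatorname{Im}t|<\tau\}$ and is real on $\mathbb R$. For $n>0$, set
$$\Omega_\tau(n)=\sup\Big\{|f(0)|\;:\;f\text{ is }\tau\text{-bounded},\ \ \mathbb E_{w\sim\lambda}f(\beta w)^2\le\frac1n\Big\}.\tag{4}$$
It depends only on $\tau$, $n$, $\beta$ and $\lambda$.

### 3.3 Two-sided Bounds with Complexity Measures

We first give a general bound. We then specialize it to Gibbs distributions and to SGLD.

#### 3.3.1 General Generalization Bound

**Theorem 4.** *Consider a learner that admits deletion densities, and let $\kappa\in L^2(\lambda)$.*

*(i) If $\|\Delta_i\|_2\le b$ for every $i$, then*
$$\big\|\widehat R_\kappa-R_{\mathcal D}(h)\big\|_2\le2b+2\sqrt{\mathbb E\kappa(w_1)^2/m}.$$

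*(ii) Let $n,s>0$. Suppose that, almost surely and for every $i$,*
$$|\Delta_i|\le s,\qquad|\kappa(w_i)|\le ns,\qquad\mathbb E[\kappa(w_i)^2\mid\mathcal G_i]\le ns^2 .$$
*Then*
$$\mathbb E\exp\Big[\frac mn\Big(\frac{|\widehat R_\kappa-R_{\mathcal D}(h)|}{2s}-6\Big)\Big]\le2 .$$

The theorem does not require $R_{\mathcal D}(h)$ to concentrate. If the posterior has several modes with different risks, the estimator follows the risk of the hypothesis actually drawn.

#### 3.3.2 Bound for Gibbs Distributions

Fix $\tau\in(0,\pi)$ and $n>0$. Put $\tau_1=(\tau+\pi)/2$ and $K(s,t)=1/\cosh\big(\pi(s-t)/(4\tau_1)\big)$. Define $\psi$ and $\kappa$ by
$$\psi(t)+n\,\mathbb E_{w\sim\lambda}\big[K(t,\beta w)\psi(\beta w)\big]=K(t,0),\qquad\kappa(w)=n\,\psi(\beta w)\,e^{-\beta^2w^2}.\tag{5}$$
The first equation is a one-dimensional kernel ridge problem. It involves neither the data nor the hypothesis set.

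**Theorem 5.** *Let $\lambda$ be any law on $[0,1]$, and let $\kappa$ be given by (5). For any $\mathcal D$, any $\mathcal H$, any loss $\ell\in[0,1]$, and any $\mu$ of sensitivity $\beta$, the following hold.*

*(i) With probability at least $1-2e^{-m/n}$ over $S\sim\mathcal D^m$, $w\sim\lambda^m$ and $h\sim\rho_{S,w}$,*
$$\big|R_{\mathcal D}(h)-\widehat R_\kappa\big|\le C_\tau e^\beta\,\Omega_\tau(n).$$

*(ii) Let $n\le m$. If $h$ is instead drawn from any $\rho'_{S,w}$ with $\mathbb E_{S,w}\operatorname{KL}(\rho'_{S,w}\|\rho_{S,w})\le m/n$, then*
$$\mathbb E\big|R_{\mathcal D}(h)-\widehat R_\kappa\big|\le C_\tau e^\beta\,\Omega_\tau(n).$$

Taking $n=m/\ln(2/\delta)$ gives a confidence interval of level $1-\delta$ at every sample size. Its width does not depend on $\omega$, on the dimension, or on a divergence to a prior. For uniform weights on $[1-\varepsilon,1]$, we show below that $\Omega_\tau(n)$ decays polynomially. Part (ii) then gives consistency for any sampler or variational approximation whose expected KL error has a known bound of order $o(m)$.

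#### 3.3.3 Bound for SGLD

Let $\mathcal H$ be a Euclidean space, and let $h_0$ be independent of the data. At each step $t\le T$, example $i$ enters the mini-batch if $J_{ti}=1$. The $J_{ti}$ are independent Bernoulli variables with mean $q\in(0,1/2]$. For the function (1), SGLD (Welling and Teh, 2011) is
$$h_t=h_{t-1}-\eta_t\Big[\nabla\omega(h_{t-1})+\frac\beta q\sum_{i=1}^mJ_{ti}\nabla\ell'(h_{t-1},z_i)\Big]+\sqrt{2\eta_t}\,\epsilon_t,$$
with deterministic step sizes $\eta_t>0$ and independent standard Gaussian vectors $\epsilon_t$. We assume that $\|\nabla\ell'\|\le G$. Define
$$N_i=\sum_{t}J_{ti},\qquad Q=qT,\qquad\chi=2q^2\sum_{t}\Big(e^{\eta_t\beta^2G^2/(2q^2)}-1\Big).$$
Thus $N_i$ counts the visits to example $i$, and $Q$ is the number of epochs. For small steps, $\chi\approx\beta^2G^2\sum_t\eta_t$.

Let $\kappa_d(N)$ be the sum of the coefficients of $u^0,\dots,u^d$ in
$$(1-u)^N\Big(1+\frac{qu}{1-q}\Big)^{T-N}.$$

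**Theorem 6.** *For any $\mathcal D$, any loss $\ell\in[0,1]$, and any integer $d\ge0$,*
$$\Big\|\frac1m\sum_{i=1}^m\kappa_d(N_i)\,\ell(h_T,z_i)-R_{\mathcal D}(h_T)\Big\|_2\le2\sqrt{\frac{(1+2Q)^d}{m}}+2\sum_{j>d}\frac{\chi^{j/2}}{\sqrt{j!}} .$$
*If $(1+\chi)\ln(2+Q)=o(\ln m)$, the right-hand side tends to zero for $d=\big\lfloor\frac{\ln m}{2\ln(2+2Q)}\big\rfloor$.*

For $d=0$, the estimator is the empirical risk. For small $\chi$, we recover the order $\sqrt\chi$ of stability bounds such as that of Mou et al. (2018). That order tends to zero only if $\chi\to0$. Theorem 6 remains consistent when $\chi$ is constant or grows slowly. For constant $\chi$, it allows $m^{o(1)}$ epochs, although with high probability no example remains unvisited after $2\ln m$ epochs.

## 4 OPTIMALITY OF THE BOUND

### 4.1 General Lower Bound

A *problem* consists of $\mathcal Z$, $\mathcal H$, $\ell$, and a function $\mu$ of sensitivity $\beta$. An *estimator* is any function $\Phi(h,S,w)$, possibly randomized, designed with full knowledge of the problem. It may retrain, draw further hypotheses, and compute partition functions.

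**Theorem 7.** *Fix $\tau>\pi$. For every $\beta>0$, every law $\lambda$ on $[0,1]$, and every $m$, there is a problem of the form (1), with $\{0,1\}$-valued losses, such that every estimator satisfies*
$$\sup_{\mathcal D}\ \mathbb P\Big[\,|\Phi(h,S,w)-R_{\mathcal D}(h)|\ge c_\tau\,\Omega_\tau(m)\Big]\ge c_0 .$$
*Here $h\sim\rho_{S,w}$, and $c_0>0$ is absolute.*

The theorem also limits one-sided bounds. An upper bound on the risk that fails with probability at most $c_0/2$ must exceed the risk by $c_\tau\Omega_\tau(m)$ with probability at least $c_0/2$, for some $\mathcal D$.

### 4.2 Which Weights Allow an Exact Bound

Define the minimax error
$$\mathcal E_m(\beta,\lambda)=\sup_{\text{problem}}\ \inf_\Phi\ \sup_{\mathcal D}\ \mathbb E\,|\Phi(h,S,w)-R_{\mathcal D}(h)| .$$
Theorems 5 and 7 give, for all $0<\tau<\pi<\tau'$,
$$c_{\tau'}\,\Omega_{\tau'}(m)\le\mathcal E_m(\beta,\lambda)\le C_\tau e^\beta\,\Omega_\tau(m).\tag{6}$$

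**Corollary 8.**

*(i) For the usual Gibbs distribution, $\mathcal E_m(\beta,\delta_1)\asymp\min(1,\beta)+m^{-1/2}$, uniformly in $\beta$ and $m$.*

*(ii) For fixed $\beta$ and $\lambda$, we have $\mathcal E_m\to0$ if and only if the support of $\lambda$ is infinite or contains $0$.*

*(iii) Fix $\beta$ and $\varepsilon\in(0,1)$, and let $\lambda$ be uniform on $[1-\varepsilon,1]$. Then $\mathcal E_m=m^{-\gamma/2+o(1)}$, where $A=e^{\beta(1-\varepsilon)}$, $B=e^\beta$, and*
$$\gamma=\int_0^1\frac{dx}{\sqrt{x(A-x)(B-x)}}\ \Big/\int_0^A\frac{dx}{\sqrt{x(A-x)(B-x)}} .$$

*(iv) Fix $\beta$, and let $\lambda$ be uniform on $[1-\varepsilon_m,1]$ with $\varepsilon_m\to0$. Then $\mathcal E_m\to0$ if and only if $\varepsilon_m=m^{-o(1)}$.*

By (i), no refinement of Theorem 1 can be asymptotically exact for all problems at $\alpha=m$. This already holds for a finite class, a uniform prior, and $\mu=mR_S$ with the 0-1 loss (see the end of Appendix A.4). By (iv), a vanishing perturbation of the weights removes the obstruction. At $\alpha=m$, the optimal error in (iii) is approximately $m^{-0.25}$ for weights in $[0.5,1]$, and $m^{-0.14}$ for weights in $[0.9,1]$.

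## 5 CONCLUSION

The difficulty of computing the generalization gap of a Gibbs draw is that of analytic continuation on a strip of half-width $\pi$. With equal weights, the gap cannot be computed in general. With slightly unequal weights, the training losses of one draw determine it, for every complexity measure of bounded sensitivity. Further computation does not improve the worst-case exponent.

These results describe what can be computed, and they have limits. The weights in Theorem 5 change the posterior, and the constants are not optimized. Holding examples out is faster when it is permitted: an atom of mass $k/m$ at zero gives $\Omega_\tau(m)\le k^{-1/2}$. Theorem 6 needs independently sampled mini-batches and does not cover reshuffling.

Two questions remain open. The general lower bound uses different training and evaluation losses, so the exponent may improve when they coincide. It also chooses a problem for each $m$. We do not know whether one equally weighted problem of the form (1) can be hard at most sample sizes.

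---

Appendix A contains the proofs, in the order of the statements. Appendix B compares the results with the literature and credits the techniques used.

## A PROOF OF THE MAIN RESULTS

### A.1 Proof of Theorem 4

Write $\kappa_i=\kappa(w_i)$ and $X_i=\ell(h,z_i)-R_{\mathcal D}(h)$, so that $|X_i|\le1$. Define
$$V=\frac1m\sum_i\kappa_iX_i,\qquad V_i=V-\frac{\kappa_iX_i}{m},\qquad V'=\frac1m\sum_i\kappa_i-1 .$$
Then $|\widehat R_\kappa-R_{\mathcal D}(h)|\le|V|+|V'|$. Also, $\mathbb E\kappa_i-1=\mathbb E\Delta_i$.

The variable $V_i$ is a function of $(h,S_{-i},w_{-i})$. Definition 3 therefore gives $\mathbb E[\Lambda_iX_i\varphi(V_i)]=0$ whenever the expectation exists. Since $X_i\varphi(V_i)$ is $\mathcal G_i$-measurable,
$$\mathbb E[\kappa_iX_i\varphi(V_i)]=\mathbb E[\Delta_iX_i\varphi(V_i)].\tag{7}$$

**Part (i).** Let $v=\sqrt{\mathbb E\kappa_1^2/m}$. We have $\|V_i\|_2\le\|V\|_2+v$. Equation (7) with $\varphi(x)=x$ and the Cauchy–Schwarz inequality give
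$$\|V\|_2^2=\frac1m\sum_i\mathbb E[\kappa_iX_iV_i]+\frac1{m^2}\sum_i\mathbb E[\kappa_i^2X_i^2]\le b(\|V\|_2+v)+v^2 .$$
Hence $\|V\|_2\le b+v$. By independence of the weights, $\|V'\|_2\le b+v$ as well.

**Part (ii).** Let $\theta_0=m/(ns)$ and $M(\theta)=\mathbb Ee^{\theta V}$. For $|\theta|\le\theta_0$, we have $|\theta(V-V_i)|\le1$. Apply (7) with $\varphi(x)=e^{\theta x}$, and use $|e^x-1|\le2|x|$ on $[-1,1]$. This gives
$$\big|\mathbb E[\kappa_iX_ie^{\theta V}]\big|\le s\,\mathbb Ee^{\theta V_i}+\frac{2|\theta|}m\,\mathbb E[\kappa_i^2e^{\theta V_i}]\le3s\,\mathbb Ee^{\theta V_i}\le9sM(\theta).$$
Averaging over $i$ yields $|M'|\le9sM$. Therefore $\mathbb Ee^{\theta_0|V|}\le2e^{9m/n}$.

For $V'$, independence and the inequality $e^x\le1+x+x^2$ on $[-1,1]$ give
$$\mathbb Ee^{\pm\theta_0V'}\le\exp\big(\theta_0s+\theta_0^2ns^2/m\big)=e^{2m/n}.$$
By the Cauchy–Schwarz inequality, $\mathbb Ee^{\theta_0(|V|+|V'|)/2}\le2e^{6m/n}$. This is the claim. ∎

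### A.2 Proof of Theorem 5

**Step 1: the coefficients.** Let $\mathcal F$ be the real Hilbert space with reproducing kernel $K$. It consists of the functions in the Hardy space of the strip $|\operatorname{Im}t|<\tau_1$ that are real on $\mathbb R$. Plancherel's identity and the reproducing property give the standard relations
$$\|f\|_{\mathcal F}^2=\frac1{4\tau_1}\int_{\mathbb R}|f(x+\mathrm i\tau_1)|^2dx,\qquad|f(x+\mathrm iy)|^2\le\frac{\|f\|_{\mathcal F}^2}{\cos(\pi y/(2\tau_1))}.\tag{8}$$

By the Riesz representation theorem, there is a unique $\psi\in\mathcal F$ such that
$$f(0)=\langle f,\psi\rangle_{\mathcal F}+n\,\mathbb E_\lambda[f(\beta w)\psi(\beta w)]\qquad\text{for all }f\in\mathcal F.\tag{9}$$
Taking $f=K(\cdot,t)$ shows that (9) is equivalent to the first equation in (5).

Let $a=\sqrt{\psi(0)}$. Taking $f=\psi$ gives
$$a^2=\|\psi\|_{\mathcal F}^2+n\,\mathbb E_\lambda\psi(\beta w)^2 .$$
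By (8), the function $\psi/(C_\tau a)$ is admissible in (4) for a suitable $C_\tau\ge1$. It follows that
$$a\le C_\tau\Omega_\tau(n),\qquad|\kappa|\le na,\qquad\mathbb E_\lambda\kappa^2\le na^2 .\tag{10}$$

**Step 2: analyticity.** Fix $i$, $S$ and $w_{-i}$. Let $\rho^{(i)}$ be the posterior (3) with $w_i=0$. It does not depend on $z_i$.

The function $\mu_w$ is affine in $w_i$. By Definition 2, its slope is $\beta d(h)$ plus a term independent of $h$, for some $d:\mathcal H\to[0,1]$. Consequently,
$$\rho_{S,w}(h)=\rho^{(i)}(h)\,r_h(\beta w_i),\qquad r_h(t)=\frac{e^{-td(h)}}{\int e^{-td(g)}\rho^{(i)}(dg)}.$$
Let $t=x+\mathrm iy$ with $|y|<\pi$. Multiplying the denominator by $e^{\mathrm iy/2}$ and taking real parts gives
$$\Big|\int e^{-td(g)}\rho^{(i)}(dg)\Big|\ge\cos(y/2)\int e^{-xd(g)}\rho^{(i)}(dg).$$
Thus $r_h$ is analytic on this strip, with $r_h(0)=1$ and $|r_h(x+\mathrm iy)|\le e^{|x|}/\cos(y/2)$.

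By (8), the function $f(t)=r_h(t)e^{-t^2}$ satisfies $\|f\|_{\mathcal F}\le C_\tau$. Substituting it into (9) gives
$$\big|\mathbb E_\lambda[\kappa(w)r_h(\beta w)]-1\big|\le C_\tau a .\tag{11}$$

**Step 3: the defect.** Let $\bar r_h=\mathbb E_\lambda r_h(\beta w)$. Given $(S,w_{-i})$, the density of $h$ is $\bar r_h\rho^{(i)}(h)$. Hence $\Lambda_i=1/\bar r_h$ is a deletion density. Given $\mathcal G_i$, the weight $w_i$ has density $r_h(\beta w)/\bar r_h$ with respect to $\lambda$.

On the real line, $|(\ln r_h)'|\le1$. Therefore $1/\bar r_h\le e^\beta$ and $r_h(\beta w)/\bar r_h\le e^\beta$. Together with (10) and (11), this gives
$$|\Delta_i|\le C_\tau e^\beta a,\qquad\mathbb E[\kappa(w_i)^2\mid\mathcal G_i]\le e^\beta na^2 .$$
Theorem 4(ii) thus applies with $s=C_\tau e^\beta\Omega_\tau(n)$.

By Markov's inequality, the error is at most $14s$ with probability at least $1-2e^{-m/n}$. This proves (i).

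For (ii), apply the change-of-measure inequality $\mathbb E_{P'}F\le\operatorname{KL}(P'\|P)+\ln\mathbb E_Pe^F$ to the two joint laws of $(S,w,h)$. It bounds the expected error by $2s(7+\frac nm\ln2)\le16s$. ∎

### A.3 Proof of Theorem 6

We apply Theorem 4(i) with $w_i=(J_{ti})_{t\le T}$. The output of the learner is the whole trajectory, and the loss is evaluated at its last point.

Let $e_j$ denote the $j$-th elementary symmetric polynomial, and put $Y_t=(J_{ti}-q)/(1-q)$. The polynomial defining $\kappa_d(N_i)$ is $\prod_t(1-uY_t)$. Hence
$$\kappa_d(N_i)=\sum_{j\le d}(-1)^je_j(Y).$$
Products of the $Y_t$ over distinct index sets are orthogonal, so
$$\mathbb E\kappa_d(N_i)^2=\sum_{j\le d}\binom Tj\Big(\frac q{1-q}\Big)^j\le(1+2Q)^d .$$

Condition on $(S,w_{-i})$. Let $\phi_{t,0}$ and $\phi_{t,1}$ be the Gaussian densities of $h_t$ given the past, when $J_{ti}=0$ and $J_{ti}=1$ respectively. Put
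$$\bar\phi_t=(1-q)\phi_{t,0}+q\phi_{t,1},\qquad M_t=\frac{q(\phi_{t,1}-\phi_{t,0})}{\bar\phi_t}(h_t).$$
The product
$$\Lambda_i=\prod_t\frac{\phi_{t,0}}{\bar\phi_t}(h_t)=\prod_t(1-M_t)$$
changes the law of the trajectory to that of a run which never uses $z_i$. It is therefore a deletion density.

Given the trajectory, the $J_{ti}$ are independent with means $(q\phi_{t,1}/\bar\phi_t)(h_t)$. Hence $\mathbb E[Y_t\mid\mathcal G_i]=M_t$, and
$$\Delta_i=-\sum_{j>d}(-1)^je_j(M).$$

The $M_t$ are martingale differences for the filtration of the trajectory. The formula for the chi-square divergence between two Gaussians gives
$$\mathbb E[M_t^2\mid\text{past}]\le\frac{q^2}{1-q}\int\frac{(\phi_{t,1}-\phi_{t,0})^2}{\phi_{t,0}}\le2q^2\Big(e^{\eta_t\beta^2G^2/(2q^2)}-1\Big)=:\chi_t .$$
In the recursion $e_j(M_{1:t})=e_j(M_{1:t-1})+M_t\,e_{j-1}(M_{1:t-1})$, the two terms are orthogonal. Induction on $t$ yields
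$$\mathbb Ee_j(M)^2\le e_j(\chi_1,\dots,\chi_T)\le\chi^j/j! .$$
The triangle inequality now bounds $\|\Delta_i\|_2$, and Theorem 4(i) gives the stated inequality.

For the stated $d$, the first term of the bound is at most $2m^{-1/4}$. Under the stated condition, $d/(1+\chi)\to\infty$. The second term is then at most $2\sum_{j>d}(e\chi/j)^{j/2}\to0$. ∎

### A.4 Proof of Theorem 7

We construct many groups of hypotheses, a few of which have a slightly smaller risk. The Gibbs distribution will select a group that is about as likely to be better as to have been lucky. To prevent the weights from revealing which is the case, we first encode an admissible function from (4) in a partition function.

For $p\in[0,1]$, let $k_p(t)=\sqrt{1-p+pe^{-t}}$.

**Lemma 9.** *Let $\tau>\pi$, and let $f$ be $\tau$-bounded. There is a signed measure $\sigma$ on $[0,1]$, of total variation at most $C_\tau$, such that $\int k_p(t)\,\sigma(dp)=f(t)e^{-t^2}$ for every real $t$.*

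*Proof.* Write $\mathcal Lg(s)=\int_{\mathbb R}e^{st}g(t)dt$ and $F(t)=f(t)e^{-t^2}$. The function $\mathcal LF$ is entire. Put $\tau_1=(\tau+\pi)/2$. Shifting the contour to $\operatorname{Im}t=\pm\tau_1$ gives
$$|\mathcal LF(s)|\le C_\tau e^{-\tau_1|\operatorname{Im}s|}\qquad\text{for }|\operatorname{Re}s|\le1 .$$

Let $k(t)=\sqrt{1+e^{-t}}-1$. For $1/2<\operatorname{Re}s<1$, the substitution $x=e^{-t}$ and an integration by parts give
$$\mathcal Lk(s)=\frac1{2s}\int_0^\infty\frac{x^{-s}}{\sqrt{1+x}}\,dx=\frac{\Gamma(1-s)\,\Gamma(s-\frac12)}{2\sqrt\pi\,s}.$$
The reciprocal of this expression is entire. By Stirling's formula, its modulus is at most $C(1+|s|)^{3/2}e^{\pi|\operatorname{Im}s|}$ on $|\operatorname{Re}s|\le1$. Since $\tau_1>\pi$, we can define the real function
$$\phi(\theta)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=3/4}e^{-s\theta}\,\frac{\mathcal LF(s)}{\mathcal Lk(s)}\,ds .$$
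Shifting this contour to $\operatorname{Re}s=\pm1$ gives $|\phi(\theta)|\le C_\tau e^{-|\theta|}$. Fourier inversion on the line $\operatorname{Re}s=3/4$ gives $F=k*\phi$.

Finally, with $p=e^\theta/(1+e^\theta)$,
$$k(t-\theta)=\sqrt{1+e^\theta}\;k_p(t)-k_0(t).$$
Let $\sigma$ be the image of $\phi(\theta)\sqrt{1+e^\theta}\,d\theta$ under $\theta\mapsto p$, minus $(\int\phi)\,\delta_0$. The decay of $\phi$ bounds its total variation. ∎

*Proof of Theorem 7.* Let $L_\tau$ be a sufficiently large constant. Suppose first that $\Omega_\tau(m)\le L_\tau/\sqrt m$. Take a single hypothesis with a Bernoulli loss of mean $\frac12$ or $\frac12+\frac1{4\sqrt m}$. The two sample laws are within total variation $1/2$, which proves the claim. We henceforth assume that $\Omega_\tau(m)>L_\tau/\sqrt m$.

**Step 1: two laws that the weights cannot separate.** Choose an admissible $f$ with $f(0)\ge\Omega_\tau(m)/2$. Let $\sigma=\sigma^+-\sigma^-$ be the Jordan decomposition of the measure in Lemma 9. Set $M_\pm=1+\sigma^\pm([0,1])$, and define
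$$\nu_+=\frac{\sigma^-+\delta_0}{M_-},\qquad\nu_-=\frac{\sigma^++\delta_0}{M_+},\qquad H_\pm(t)=\int k_p(t)\,\nu_\pm(dp).$$
The $\nu_\pm$ are probability measures, and $M_+-M_-=f(0)$. Both $M_+H_-(t)$ and $M_-H_+(t)$ are at least $1$, and their difference is $f(t)e^{-t^2}$. Hence
$$2\ln\frac{H_+(t)}{H_-(t)}=a+\zeta(t),\qquad a=2\ln\frac{M_+}{M_-},\qquad|\zeta(t)|\le2|f(t)| .\tag{12}$$
We have $c_\tau\Omega_\tau(m)\le a\le2$.

Put $r=a/16$. By the choice of $L_\tau$, we may assume that $r\ge1/\sqrt m$ and that $m$ exceeds any required absolute constant.

Let $\zeta_i=\zeta(\beta w_i)$, and let $\bar\zeta$ be their average. Since $\mathbb E\sum_i\zeta_i^2\le4$, the event
$$\sum_i\zeta_i^2\le8\tag{13}$$
has probability at least $1/2$. On this event, $|\bar\zeta|\le\sqrt{8/m}\le a/2$.

**Step 2: rare good groups.** For $x\ge0$, let $P_x$ be the binomial law with $m$ trials and log-odds $xr$. Let $b_*$ be a mode of $P_{3/2}$, and put $O(b)=e^{r(b-b_*)}$. Then
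$$\frac{P_1(b)}{P_1(b_*)}=\frac{P_{3/2}(b)}{P_{3/2}(b_*)}\,O(b)^{-1/2}.$$
The first factor on the right is at most $1$. It is at least $c$ for $0\le b-b_*\le\sqrt m$, by the local limit theorem, since the success probability lies in $[0.5,0.6]$. Summing over $0\le b-b_*\le1/r$ shows that $P_1(b_*)\le Cr$.

Define $\vartheta\in(0,1)$ and the number of groups $N$ by
$$\vartheta P_1(b_*)=(1-\vartheta)P_0(b_*),\qquad N=\Big\lceil\frac r{\vartheta P_1(b_*)}\Big\rceil .$$
Then $r\le N\vartheta P_1(b_*)\le Cr$.

Let $\mathcal A$ contain each $g\in\{1,\dots,N\}$ independently with probability $\vartheta$. An example drawn from $\mathcal D_{\mathcal A}$ contains independent signs $u_1,\dots,u_N$. The log-odds of $u_g=+$ are $r$ if $g\in\mathcal A$ and $0$ otherwise.

Let $B_g$ count the examples in $S$ with $u_g=+$, and put $O_g=O(B_g)$. By Bayes' rule, $O_g$ is the posterior odds of $g\in\mathcal A$ given the signs. The expected number of groups with $B_g=b$ is
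$$n(b)=N\vartheta P_1(b)\big(1+1/O(b)\big).$$
Consequently,
$$n(b)\le Cr\big(O(b)^{-1/2}+O(b)^{-3/2}\big),\qquad\sum_{b:\,1\le O(b)\le e}n(b)\ge c .\tag{14}$$

**Step 3: the learning problem.** Besides its signs, an example contains:

- numbers $p_{gj}$, for $g\le N$ and $j\in\mathbb N$, drawn independently from $\nu_{u_g}$ given the signs;
- an independent tag $l$, uniform on $\{1,\dots,m^2\}$.

Given the signs, these components carry no information about $\mathcal A$.

A hypothesis is $h=(g,j,U)$ with $U\in[0,1]^{m^2}$. The reference measure is counting measure times Lebesgue measure. In (1), take
$$\ell(h,z)=\mathbf 1[u_g=-],\qquad\ell'(h,z)=\mathbf 1[U_l\le p_{gj}],\qquad\omega(h)=-\ln v_{gj}.$$
For now, the sequences $(v_{gj})_j$ are the decreasingly ordered points of independent Poisson processes on $(0,\infty)$ with intensity $\frac12v^{-3/2}dv$. We fix them in Step 5.

The sum $\xi=\sum_jv_{gj}$ is a positive $\frac12$-stable variable. It is finite, and $\mathbb E\xi^{\pm1/4}<\infty$. If $A_j\in(0,1]$ are i.i.d. and independent of the process, the Poisson mapping theorem gives
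$$\sum_jv_{gj}A_j\ \overset{d}{=}\ \big(\mathbb E\sqrt{A_1}\big)^2\,\xi .\tag{15}$$

Condition on weights satisfying (13) and on distinct tags. These independent events have joint probability at least $1/4$. Integrating out $U$, the unnormalized Gibbs mass of group $g$ is
$$\sum_jv_{gj}\prod_{i=1}^mk_{p_{gj}(z_i)}(\beta w_i)^2=\xi_g\prod_{i=1}^mH_{u_g(z_i)}(\beta w_i)^2 .$$
This equation defines $\xi_g$. By (15), the $\xi_g$ are independent copies of $\xi$ and are independent of the signs.

By (12), the masses are proportional to
$$Z_g=Y_g\,O_g^{\,\varkappa},\qquad\varkappa=\frac{a+\bar\zeta}r\in[8,24],\tag{16}$$
where $Y_g=\xi_ge^{W_g}$ and $W_g=\sum_{i:\,u_g(z_i)=+}(\zeta_i-\bar\zeta)$. After averaging over $\mathcal A$ and $v$, the pairs $(B_g,Y_g)$ are i.i.d.

Given $B_g$, the indices in $W_g$ form a uniform subset of size $B_g$. The expectation of a convex function of a sum sampled without replacement is at most its value with replacement (Hoeffding, 1963, Theorem 4). Since $|\zeta_i-\bar\zeta|\le\sqrt8$, we obtain
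$$\mathbb E[e^{\pm W_g/4}\mid B_g]\le\Big(1+\frac1{16m}\sum_i(\zeta_i-\bar\zeta)^2\Big)^m\le e^{1/2}.$$
Thus
$$\mathbb E[Y_g^{\pm1/4}\mid B_g]\le C .\tag{17}$$

**Step 4: the selected group is ambiguous.** The values $O(b)$ lie on a geometric grid of ratio $e^r$. For $x\ge1$, equations (14), (16) and (17) therefore give
$$\mathbb P\big[\max_gO_g>x\big]\le Cx^{-1/2},\qquad\mathbb E\sum_{g:\,O_g\le x}Z_g^{1/4}\le Cx^6 .$$
Take $x$ to be a large constant, and use $(\sum_gZ_g)^{1/4}\le\sum_gZ_g^{1/4}$. Markov's inequality gives a constant $C_1$ with $\mathbb P[\sum_gZ_g\le C_1]\ge1/2$.

By (17), there is also a constant $c_1>0$ with $\mathbb P[Y_g\ge c_1\mid B_g]\ge1/2$. Let $\hat g$ be the group of the drawn hypothesis. By independence of the groups and (14),
$$\mathbb P[1\le O_{\hat g}\le e]\ge\frac{c_1}{c_1+C_1}\sum_g\mathbb P\big[1\le O_g\le e,\ Y_g\ge c_1\big]\ \mathbb P\Big[\sum_{g'\ne g}Z_{g'}\le C_1\Big]\ge c .$$

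**Step 5: conclusion.** Removing the conditioning costs at most a factor $4$. The resulting probability is an average over $v$. We can therefore fix a summable $v$ for which $\mathbb P[1\le O_{\hat g}\le e]\ge c$. This fixes the problem.

Given $(S,w)$, the draw $h$ is independent of $\mathcal A$. On the event $1\le O_{\hat g}\le e$, each of the possibilities $\hat g\in\mathcal A$ and $\hat g\notin\mathcal A$ thus has probability at least $1/(1+e)$ given $(h,S,w)$. The corresponding risks are $1/(1+e^r)$ and $1/2$. They differ by at least $r/5$.

Every estimator therefore errs by at least $r/10\ge c_\tau\Omega_\tau(m)$ with probability at least $c/(1+e)$, on average over $\mathcal A$. The same holds for at least one $\mathcal D_{\mathcal A}$. ∎

**The usual Gibbs distribution.** Let $\lambda=\delta_1$ and $\beta=1$, and let $m$ be large. Set $a=1$, and replace Step 3 by $\mathcal H=\{1,\dots,N\}$, $\omega=0$ and $\ell'=\ell$. The mass of $g$ is then proportional to $e^{B_g}$, so (16) holds with $Y_g=1$ and $\varkappa=16$. Steps 2, 4 and 5 are unchanged. This proves the claim made after Corollary 8.

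### A.5 Proof of Corollary 8

By (6), it suffices to estimate $\Omega_\tau(m)$. In this subsection, constants may depend on $\tau$ and on the parameters held fixed. For real $s$, the function
$$b_s(t)=\tanh\frac{\pi(t-s)}{4\tau}$$
maps the strip conformally onto the unit disc and vanishes at $s$.

**Part (i).** The functions $b_\beta$ and $m^{-1/2}$ are admissible, which gives the lower bound. Cauchy's estimate gives $|f'|\le1/\tau$ on $\mathbb R$, so $\Omega_\tau(m)\le m^{-1/2}+\beta/\tau$. This gives the upper bound for $\beta\le1$. For $\beta>1$, use $\mathcal E_m\le1$.

**Part (ii).** If the support is finite and avoids $0$, the product of the $b_{\beta w}$ over the support is admissible for every $m$. It does not vanish at $0$, so $\Omega_\tau(m)$ stays bounded away from zero.

Otherwise, take admissible functions $f_m$. By Montel's theorem, every subsequence has a locally uniformly convergent subsequence. Its limit vanishes on $\beta\operatorname{supp}\lambda$. It therefore vanishes at $0$, either directly or by the identity theorem. Hence $\Omega_\tau(m)\to0$.

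**Part (iii).** Let $I=[\beta(1-\varepsilon),\beta]$. Let $u_\tau$ be the bounded harmonic function on the strip minus $I$ that equals $1$ on $I$ and $0$ on the two boundary lines. Put $\gamma_\tau=u_\tau(0)$. We show that $\Omega_\tau(m)=m^{-\gamma_\tau/2+o(1)}$.

*Upper bound.* By Bernstein's approximation theorem, every admissible $f$ is within $Ce^{-ck}$ of a polynomial $P$ of degree $k$, uniformly on $I$. Expanding $P$ in Legendre polynomials gives
$$\max_I|P|\le(k+1)\big(\mathbb E_\lambda P(\beta w)^2\big)^{1/2}.$$
Taking $k$ to be a large multiple of $\ln m$ yields $\max_I|f|\le C\ln m/\sqrt m$. The two-constants theorem (Ransford, 1995) states that $|f(0)|\le(\max_I|f|)^{\gamma_\tau}$. This gives the upper bound.

*Lower bound.* The function $u_\tau$ is superharmonic on the strip, harmonic off $I$, and zero on the boundary. By the Riesz decomposition, it is the Green potential of a finite positive measure $\nu$ on $I$:
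$$u_\tau(t)=\int\ln\frac1{|b_s(t)|}\,\nu(ds).$$
Write $|\nu|$ for its mass. For each $k$, choose $k$ points of $I$ so that their empirical measures converge weakly to $\nu/|\nu|$. Let $f_k$ be the product of the corresponding functions $b_s$.

Potentials are jointly lower semicontinuous in the point and the measure; this is the principle of descent (Saff and Totik, 1997). Since $u_\tau=1$ on $I$ and $0\notin I$,
$$\max_I|f_k|\le e^{-k(1-o(1))/|\nu|},\qquad|f_k(0)|=e^{-k(\gamma_\tau+o(1))/|\nu|}.$$
A suitable $k=(\frac12+o(1))|\nu|\ln m$ makes $f_k$ admissible and gives the lower bound.

*The limit $\tau\to\pi$.* Let $\tau<\tau'$. The maximum principle gives $u_{\tau'}(t)\le1-|\operatorname{Im}t|/\tau'$. A second application, to $u_{\tau'}-u_\tau$, gives
$$0\le\gamma_{\tau'}-\gamma_\tau\le1-\tau/\tau' .$$
Letting both widths in (6) tend to $\pi$ proves that $\mathcal E_m=m^{-\gamma_\pi/2+o(1)}$.

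*The value of $\gamma_\pi$.* The map $x=e^t$ sends $0<\operatorname{Im}t<\pi$ onto the upper half-plane. There, $u_\pi$ equals $0$ on $(-\infty,0)$ and $1$ on $[A,B]$. By symmetry, its normal derivative vanishes on $(0,A)$ and $(B,\infty)$. The Schwarz–Christoffel map
$$x\mapsto\int_0^x\frac{dy}{\sqrt{y(A-y)(B-y)}}$$
sends these four intervals to the sides of a rectangle. In that rectangle, $u_\pi$ is proportional to the real coordinate. Evaluating at $x=1$ gives the stated formula.

**Part (iv).** Suppose that $\varepsilon_m\le m^{-c}$ along a subsequence. For a fixed integer $k>1/(2c)$, the function $b_\beta^{\,k}$ is eventually admissible along it. Hence $\Omega_\tau(m)$ does not tend to zero.

Conversely, suppose that $\varepsilon_m=m^{-o(1)}$, and let $f_m$ be admissible. Fix $k$. On $[0,1]$, the function $x\mapsto f_m(\beta-\beta\varepsilon_mx)$ is within $C_k\varepsilon_m^{k+1}$ of its Taylor polynomial of degree $k$. Equivalence of norms on such polynomials gives
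$$|f_m^{(k)}(\beta)|\le C_k\big(m^{-1/2}\varepsilon_m^{-k}+\varepsilon_m\big)\to0 .$$
Every locally uniform limit of the $f_m$ thus has a zero Taylor series at $\beta$, and so vanishes identically. Montel's theorem gives $\Omega_\tau(m)\to0$. ∎

## B COMPARISON WITH THE BOUNDS OF THE LITERATURE

### B.1 About Bounds for Gibbs Distributions and Langevin Dynamics

The bounds of Lever et al. (2013) and Harel et al. (2025) are governed by the temperature and remain of constant order at $\alpha\asymp m$. Those of Dziugaite and Roy (2018), Viallard et al. (2024), and Maurer et al. (2026) adapt to the sample. The last also applies when $\alpha\gg m$, where our constants deteriorate. These are upper bounds that need not approach the gap. Corollary 8(i) shows that, for the equally weighted posterior, some slack is unavoidable.

Aminian et al. (2021) express the *expected* gap exactly as a symmetrized information. That quantity depends on $\mathcal D$, whereas (2) is observable and concerns one draw.

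### B.2 About Estimability and Leave-one-out Approximations

Gastpar et al. (2024a,b) formalize tight bounds through estimability, and give impossibility results and general criteria. Equation (6) settles the corresponding minimax question for weighted Gibbs distributions, up to constants depending on $\beta$ and an arbitrarily small change in the width of the strip.

Importance-sampling cross-validation (Gelfand et al., 1992) and WAIC (Watanabe, 2010) also emulate the deletion of an example. So does the higher-order infinitesimal jackknife (Giordano et al., 2019), which expands an estimator in the example weights. These methods use posterior averages or derivatives, and their consistency guarantees need assumptions on the model. Garg et al. (2021) obtain upper bounds from a single training run by adding randomly labeled examples.

### B.3 Related Works

Extrapolating along a controlled perturbation is the idea of SIMEX (Cook and Stefanski, 1994). The alternating coefficients in Theorem 6 are in the spirit of Good and Toulmin (1956). The link between linear estimators and moduli such as (4) follows Donoho (1994) and Polyanskiy and Wu (2019). The polynomial loss of accuracy in analytic continuation is classical; see Demanet and Townsend (2019) and Trefethen (2020). Barvinok (2016) uses zero-free regions to extrapolate partition functions.

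The differential inequality in Appendix A.1 follows the method of Chatterjee (2007). The lower bound combines the rare and weak feature model (Donoho and Jin, 2008) with the random energy model (Derrida, 1981) and its Poisson formulation (Ruelle, 1987). To our knowledge, the reduction of single-draw risk estimation to analytic continuation, and its converse, are new.
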